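# The Memory Required by Nonparametric Adaptive Control: Recurrence and the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many bits an adaptive controller must store to track a given reference with ultimate error $\epsilon$, up to logarithmic factors in memory and accuracy. The plant has a matched uncertainty in the unit ball of $C^s(\mathbb R^n)$, a bounded disturbance, and small sensor noise. The reference is known in advance and obeys a mild length condition, but is otherwise arbitrary. The controller has limited bandwidth, of order at least $L=\log_2(1/\epsilon)$. The tolerance $\epsilon$ lies below the disturbance level and a logarithmic factor above the error that the disturbance causes in one update period. The least writable memory over all such controllers satisfies
$$H(CL^2\epsilon)-CL\le \mathrm{Mem}(\epsilon)\le CL^2H\big(\epsilon/(CL)\big),$$
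where $H$ is a deterministic *innovation entropy* of the reference. The dimension $\ell$ of the limit set bounds $H$ but does not determine it. At subpolynomial bandwidth, almost every quasiperiodic reference on an embedded $\ell$-torus has complexity exponent $\max\{(\ell-1)/s,\ \ell/(s+1)\}$. Other quasiperiodic references, dense in the same torus, have exponent $2/(s+1)$ for every $\ell\ge2$.

## 1. Introduction

### 1.1 Motivation

A nonparametric adaptive controller cancels an unknown function by storing an approximation of it. Grids of centers over an $n$-dimensional state space lead to complexity estimates of the form $\epsilon^{-n/s}$. Wang et al. [1] proposed placing the centers on an $\ell$-dimensional manifold $\mathcal M$ that supports the ultimate reference dynamics. For sufficiently regular uncertainty in the kernel subspace generated by $\mathcal M$, they obtained the estimate $\epsilon^{-\ell/\bar s}$, where $\bar s$ is a reduced smoothness index.

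Both estimates describe particular designs. They do not show that any controller must pay these costs, or that dimension is the quantity that matters. A controller that adds and deletes centers along the trajectory, as suggested at the end of [1], can discard whatever it will be able to relearn in time. We therefore study the following question.

> *For a given reference trajectory, what is the least memory with which any controller attains ultimate tracking error $\epsilon$?*

### 1.2 The Problem Statement

We consider the model problem of [1] with a matched disturbance,
$$\dot x=Ax+B\big(u+f(x)+d\big),\qquad \dot x_r=Ax_r+Br. \tag{1}$$
Here $x\in\mathbb X\triangleq\mathbb R^n$ and $u\in\mathbb R^m$. The matrices are known, $A$ is Hurwitz, and $B$ has full column rank. The reference satisfies $\|x_r\|,\|\dot x_r\|\le v$. For a fixed integer $s\ge1$, each component of $f$ belongs to
$$\mathcal C\triangleq\Big\{g\in C^s(\mathbb X):\ \|g\|_{C^s}\triangleq\max_{|\alpha|\le s}\sup|\partial^\alpha g|\le1\Big\}.$$
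The controller measures $y=e+\nu$, where $e=x-x_r$. The signals $d$ and $\nu$ are arbitrary measurable functions with $\|d\|\le\eta$ and $\|\nu\|\le\epsilon^2$.

Unlimited gain achieves any accuracy without memory, so the bandwidth must be limited. Divide time into *frames* $I_k=[k\tau,(k+1)\tau)$.

**Definition 1.** A *$b$-bit controller* has a state $z_k\in\{0,1\}^b$, a fixed initial state, and laws
$$u(t)=\mu_k\big(t,z_k,y|_{[k\tau,t]}\big)\quad(t\in I_k),\qquad z_{k+1}=\Phi_k\big(z_k,y|_{I_k}\big).$$
The maps are arbitrary and may depend on the entire reference. We require only that the closed loop be well posed and that, for a fixed constant $G$,
$$\|\mu_k(t,z,y)-\mu_k(t,z,y')\|\le (G/\tau)\sup\|y-y'\|. \tag{2}$$
We denote by $\mathrm{Mem}(\epsilon)$ the least $b$ for which some controller achieves $\limsup_{t\to\infty}\|e(t)\|\le\epsilon$ for all admissible $f,d,\nu$ and all $x(0)$.

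Thus we count the writable information carried between frames. The program and the workspace within a frame are free. A digital kernel controller with $N$ coefficients, each stored to polynomial precision, has $b=O(NL)$.

Write $\Gamma_k=x_r(I_k)$ and $\Gamma_{i,k}=x_r([i\tau,k\tau))$. An observer who starts at time $i\tau$ cannot, before frame $k$, distinguish zero from the functions in
$$\mathcal G_{i,k}\triangleq\{g\in\mathcal C:\ |g|\le\eta\text{ on }\Gamma_{i,k}\}.$$
The effect of a signal $w$ during frame $k$ is measured by
$$|w|_k\triangleq\sup\Big\{\Big|\int_Jw\,dt\Big|:\ J\subset I_k\text{ an interval}\Big\}.$$
Inside this seminorm, a function $g$ on $\mathbb X$ stands for $g\circ x_r$.

**Definition 2.** Let $h_{i,k}(\delta)$ be $\log_2$ of the largest number of elements of $\mathcal G_{i,k}$ whose pairwise $|\cdot|_k$-distances exceed $\delta$. The *innovation entropy* of the reference is
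$$H(\delta)\triangleq\limsup_{i\to\infty}H_i(\delta),\qquad H_i(\delta)\triangleq\sum_{k\ge i}h_{i,k}(\delta).$$

This is the total surprise of an observer who starts late and then forgets nothing. It depends only on $x_r,s,\tau$ and $\eta$.

### 1.3 The Theoretical Questions and Contributions

We work in the parameter range
$$\epsilon\le\tau,\qquad \eta\le1,\qquad KL\,\tau\eta\le\epsilon\le\eta/K, \tag{3}$$
where $K$ is a large constant. The disturbance causes an error of order $\tau\eta$ in one frame, and of order $\eta$ without feedback, so (3) places $\epsilon$ between these levels. It forces $\tau\le1/(K^2L)$. For small $\epsilon$, one admissible choice is $\eta=K\epsilon$ and $\tau=1/(K^2L)$.

The upper bound also uses a length condition.

**(R)** In any time interval of length one, the path length traveled by $x_r$ inside any ball of radius $\rho$ is at most $\kappa\rho$.

This holds if the speed is bounded below and the acceleration is bounded. It also holds if each coordinate has boundedly many intervals of monotonicity per unit time, which allows stops and corners.

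The contributions are as follows.

1. Under (3) and (R), the innovation entropy characterizes the required memory for each individual reference, up to logarithms (Theorem 5).
2. Under the same hypotheses, a rate of the form found in [1] holds for the whole class $\mathcal C$ and for irregular limit sets. For fully actuated plants at subpolynomial bandwidth, slow surveys force this rate on every controller (Corollary 1).
3. For quasiperiodic references at subpolynomial bandwidth, the exponent is an explicit function of the recurrence rate. It can be independent of the dimension of the limit set (Corollary 2).
4. For $s=1$, the entropy reduces to a count defined by the distance to the previously traveled track (Corollary 3).

There are two main difficulties. The lower bound needs all the surprises in $H_i$ to be realized independently by functions in $\mathcal C$. The upper bound needs to dispense with the observer's unlimited memory. Sections 3 and 4 treat these in turn.

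### 1.4 Relevant Research and Literature

Grid-based adaptive control goes back to Sanner and Slotine [2]. Boffi, Tu and Slotine [3] obtain random-feature controllers of polynomial size for kernel classes much smaller than $\mathcal C$. Chowdhary et al. [4] add and delete centers under a fixed budget. Takhanov [5] studies the intrinsic dimensions that govern offline kernel learning. These works do not bound the memory of arbitrary controllers from below.

Limits of feedback have been studied through metric complexity [6], the size of the uncertainty [7], identification [8], and channel data rates [9]. The closest conceptual relative of $H$ is the predictive information of a stochastic process [10]. I know of no earlier characterization of tracking memory for individual references under nonparametric uncertainty.

The one deep result used below is Fefferman's linear extension theorem [11]. Convex sets of jets come from work on Whitney's problem [12]. Bases of nearly maximal determinant are the barycentric spanners of [13], and counting determinant drops is akin to the eluder dimension argument [14]. Evaluating the compensation along the reference follows Sadegh and Horowitz [15]. The lower bound ends with the classical indistinguishability argument for finite automata.

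## 2. Background

### 2.1 Symbols and Notation

Let $P$ solve $A^TP+PA=-I$, and put $B^\dagger=(B^TPB)^{-1}B^TP$. We assume $G\ge\|B^\dagger\|$. Since $B^\dagger B=I$,
$$B^\dagger\dot e=B^\dagger Ae+u-r+f(x)+d. \tag{4}$$
Positive constants $c,C,C_0,C_1,\dots$ depend only on $A,B,s,G,v,\kappa$ and the dimensions. The constant $K$ is chosen last. Throughout, $\epsilon\le1/2$, $\epsilon\le\eta\le1$ and $\tau\le1$.

The sets $\mathcal G_{i,k}$ are convex and symmetric, and they contain $\eta\,\mathcal C$. They decrease in $k$ and increase in $i$. Each $h_{i,k}$ is either zero or at least one.

### 2.2 Linear Extension of Noisy Data

We use the following case of the result in [11].

**Theorem 1 (Fefferman).** *For every finite $\Xi\subset\mathbb X$ and $\eta\ge0$, there is a linear map $\mathscr E:\mathbb R^\Xi\to C^s(\mathbb X)$ with the following property. If some $F$ satisfies $\|F\|_{C^s}\le\beta$ and $|F-a|\le\beta\eta$ on $\Xi$, then*
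$$\|\mathscr Ea\|_{C^s}\le C\beta,\qquad |\mathscr Ea-a|\le C\beta\eta\ \text{ on }\Xi .$$
*The constant depends only on $n$ and $s$.*

### 2.3 Jets and Critical Frames

Let $\mathrm{jet}_\xi g=(\partial^\alpha g(\xi))_{|\alpha|<s}\in\mathbb R^D$. For $\mathcal G=\mathcal G_{i,k}$, put
$$\Delta(\xi,\mathcal G)=\sup_{g_1,\dots,g_D\in\mathcal G}|\det(\mathrm{jet}_\xi g_1,\dots,\mathrm{jet}_\xi g_D)|.$$
Since $\eta\,\mathcal C\subset\mathcal G\subset\mathcal C$, we have $(c\eta)^D\le\Delta\le D!$.

A *basis of $\mathcal G$ at $\xi$* is a tuple $g_1,\dots,g_D$ attaining at least half of this supremum. It defines linear functionals $c_j$ by $\mathrm{jet}_\xi\big(g-\sum_jc_j(g)g_j\big)=0$. Cramer's rule gives
$$|c_j(g)|\le2\Delta(\xi,\mathcal G')/\Delta(\xi,\mathcal G)\qquad\text{for }g\in\mathcal G'\supset\mathcal G. \tag{5}$$
With $i$ fixed, call frame $k\ge i$ *critical at $\xi$* if $\Delta(\xi,\mathcal G_{i,k})>2\Delta(\xi,\mathcal G_{i,k+1})$.

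**Lemma 1.** *At most $CL$ frames are critical at a given point. If $k$ is not critical at $\xi$, then for each $g\in\mathcal G_{i,k}$ there is $g^\xi\in C^s(\mathbb X)$ with*
$$|\partial^\alpha g^\xi(x)|\le C\|x-\xi\|^{s-|\alpha|}\quad(|\alpha|\le s),$$
$$|g^\xi|\le C\eta\ \text{ on }\Gamma_{i,k},\qquad |g^\xi-g|\le C\eta\ \text{ on }\Gamma_k .$$

*Proof.* The quantity $\Delta(\xi,\mathcal G_{i,k})$ is nonincreasing in $k$, and it can halve at most $\log_2(D!/(c\eta)^D)\le CL$ times.

If $k$ is not critical, take a basis of $\mathcal G_{i,k+1}$ at $\xi$ and set $g^\xi=g-\sum_jc_j(g)g_j$. By (5), $|c_j(g)|\le4$. So $g^\xi$ has bounded $C^s$ norm and zero jet at $\xi$, and Taylor's theorem gives the first bound. The other two hold because $|g_j|\le\eta$ on $\Gamma_{i,k}\cup\Gamma_k$. ∎

## 3. Innovation Entropy of a Trajectory

### 3.1 A Covering Bound

**Theorem 2.** *There is $C_0\ge1$ with the following property. If $\delta\ge C_0\tau\eta$ and $x_r([i\tau,\infty))$ is covered by $N$ balls of radius $2\eta^{1/s}$, then $H_i(\delta)\le CL^2N$. In particular, $H_i(\delta)\le CL^2\eta^{-n}$ for all $i$.*

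*Proof.* Let $n_k$ count the centers of these balls at which frame $k$ is critical. By Lemma 1, $\sum_kn_k\le CLN$.

Let $g\in\mathcal G_{i,k}$. In a ball with noncritical center, Lemma 1 gives $|g|\le C\eta$ on $\Gamma_k$. In any other ball, $g$ is determined to within $C\eta$ by its jet at the center, rounded to multiples of $\eta$. Hence $\mathcal G_{i,k}$ splits into at most $(C/\eta)^{Dn_k}$ classes of $|\cdot|_k$-diameter at most $C_0\tau\eta$. It follows that $h_{i,k}(\delta)\le CLn_k$, and we sum over $k$. ∎

### 3.2 A Causal Decomposition of the Uncertainty Class

The next theorem is a deterministic counterpart of the innovations representation of a Gaussian process. One may prescribe a surprise in every frame and realize them all at once, losing only a factor $L^2$ however many frames there are.

**Theorem 3.** *Fix $i$. There are maps $S_k:\mathcal G_{i,k}\to C^s(\mathbb X)$ and functions $N_k\ge0$, for $k\ge i$, with $\sum_kN_k\le CL^2$ on $\mathbb X$, such that every $g\in\mathcal G_{i,k}$ satisfies*

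*(a) $|\partial^\alpha S_kg|\le CN_k$ on $\mathbb X$ for $|\alpha|\le s$;*

*(b) $|S_kg|\le C\eta N_k$ on $\Gamma_{i,k}$;*

*(c) $|S_kg-g|\le C\eta$ on $\Gamma_k$.*

*Proof.* Fix a smooth $\chi\ge0$, supported in $[-1,1]^n$, whose integer translates sum to one. Let $\bar l\le CL$ be the least nonnegative integer with $2^{-s\bar l}\le\eta$. For $0\le l\le\bar l$ and $\xi\in2^{-l}\mathbb Z^n$, put $\chi_{l,\xi}(x)=\chi(2^l(x-\xi))$.

Given $k$ and $g$, split each lattice according to whether $k$ is critical at $\xi$. Define
$$\phi_l=\sum_{\xi\text{ critical}}\chi_{l,\xi},\qquad \psi_l=1-\phi_l,\qquad U_l=\sum_{\xi\text{ noncritical}}\chi_{l,\xi}\,g^\xi .$$
Lemma 1 gives
$$|\partial^\alpha U_l|\le C2^{-l(s-|\alpha|)},\qquad |U_l|\le C\eta\psi_l\text{ on }\Gamma_{i,k},\qquad |U_l-\psi_lg|\le C\eta\psi_l\text{ on }\Gamma_k. \tag{6}$$
With empty products equal to one, set
$$S_kg=\phi_0\,g+\sum_{l=1}^{\bar l}\psi_0\cdots\psi_{l-2}\,U_{l-1}\,\phi_l,\qquad N_k(x)=\#\{l:\ x\in\operatorname{supp}\phi_l\}.$$
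At each level, a point lies in the supports of at most $3^n$ functions $\chi_{l,\xi}$. At most $CL$ frames are critical at each $\xi$. Thus $\sum_kN_k\le CL^2$.

To prove (a), note that every factor of $\psi_0\cdots\psi_{l-2}\phi_l$ takes values in $[0,1]$. In each term of Leibniz's rule, at most $|\alpha|$ factors are differentiated. Therefore
$$|\partial^\alpha(\psi_0\cdots\psi_{l-2}\phi_l)|\le C\Big(\sum_{j\le l}2^j\Big)^{|\alpha|}\le C2^{l|\alpha|}.$$
By (6), the $l$th term of $S_kg$ has $C^s$ norm at most $C$. It is supported in $\operatorname{supp}\phi_l$, which proves (a). Statement (b) follows from the second bound in (6) and from $|g|\le\eta$ on $\Gamma_{i,k}$.

For (c), use the identity
$$\sum_{l=0}^{\bar l}\psi_0\cdots\psi_{l-1}\phi_l=1-\psi_0\cdots\psi_{\bar l}.$$
Together with the third bound in (6), it gives $|S_kg-(1-\psi_0\cdots\psi_{\bar l})g|\le C\eta$ on $\Gamma_k$. On the same set, $|\psi_{\bar l}\,g|\le|U_{\bar l}|+C\eta\le C\eta$. ∎

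**Remark 1.** Each $g^\xi$ is constructed from the original function $g$. Localizing recursively from one scale to the next would lose a constant at every level, and hence a power of $\epsilon$.

## 4. Adding and Deleting Coefficients Along a Trajectory

In this section we assume (3) and (R), and we fix $\delta\ge C_0\tau\eta$. In particular, $\delta\ge\epsilon^2$.

### 4.1 Linear Approximation on One Frame

**Lemma 2.** *For $i\le k$, there is a linear map $\Pi$ from $C^s(\mathbb X)$ to functions on $I_k$ such that*
$$|g-\Pi g|_k\le C\delta\qquad\text{for all }g\in\mathcal G_{i,k}.$$
*It is determined by at most $C(1+Lh_{i,k}(\delta))$ linear coefficients, each bounded by $C$ on $\mathcal G_{i,k}$. At each time, $\Pi g$ combines at most $D+1$ coefficients with known weights in $[-1,1]$.*

*Proof.* If $x_r$ is constant on $I_k$, one value of $g$ suffices. Otherwise, bisect $I_k$ repeatedly into intervals of equal path length. For an interval $J$ in this tree, let $\rho_J\le v\tau\le1$ be its path length and $\xi_J$ its starting point in $\mathbb X$. Let $\mathcal B_J$ be the closed ball of radius $2\rho_J$ about $\xi_J$.

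Call $J$ *active* if some $g\in\mathcal G_{i,k}$ supported in $\mathcal B_J$ satisfies $|\int_{J'}g(x_r)\,dt|>\delta$ on a subinterval $J'\subset J$. Such a function has $|g|\le C\rho_J$. So active intervals occur only in the first $CL$ levels.

Suppose that one level has $a$ active intervals. If $J_1$ is at the same level as $J$ and $\mathcal B_{J_1}$ meets $\mathcal B_J$, then $x_r(J_1)$ lies within $5\rho_J$ of $\xi_J$. By (R), there are at most $5\kappa$ such intervals. We can therefore select at least $a/(5\kappa)$ active intervals with disjoint balls. All signed sums of their functions belong to $\mathcal G_{i,k}$, and their pairwise distances exceed $2\delta$. Hence $a\le5\kappa h_{i,k}(\delta)$, and
$$\#\{\text{active intervals}\}\le CLh_{i,k}(\delta). \tag{7}$$

Starting from $I_k$, bisect every active interval that is reached. This partitions $I_k$ into inactive intervals, whose number exceeds the count in (7) by at most one.

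On such an interval $J$, take a basis of $\mathcal G_{i,k}$ at $\xi_J$. Put $\tilde g=g-\sum_jc_j(g)g_j$ and define
$$(\Pi g)(t)=\sum_jc_j(g)\,g_j(x_r(t))+\frac1{|J|}\int_J\tilde g(x_r)\,dt',\qquad t\in J.$$
The coefficients are the $c_j(g)$ and the mean.

For $g\in\mathcal G_{i,k}$, (5) gives $|c_j(g)|\le2$. Thus $\tilde g\in(2D+1)\mathcal G_{i,k}$, and its jet at $\xi_J$ vanishes. Multiply $\tilde g$ by a cutoff at scale $\rho_J$ that is supported in $\mathcal B_J$ and equals one on $x_r(J)$. By Taylor's theorem, the product lies in $C\mathcal G_{i,k}$. Since $J$ is inactive, the integral of $\tilde g(x_r)$ over any subinterval of $J$ has magnitude at most $C\delta$.

It follows that $g(x_r)-\Pi g$ has integral zero over each interval of the partition, and integral $O(\delta)$ over each of their subintervals. An interval in $I_k$ meets at most two of them partially, which proves the bound. ∎

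### 4.2 A Predictor with Finite Memory

**Theorem 4.** *Suppose that in each frame a sample $a(t)\in[-1,1]$ is available for every time $t$ in that frame. There is a scheme that carries at most $CL^2H(\delta)$ bits between frames and produces, at time $k\tau$, a function $w_k$ on $I_k$. The functions $w_k$ are uniformly bounded. If $f\in\mathcal C$, $\beta\ge1$, and $|a(t)-f(x_r(t))|\le\beta\eta$ for all large $t$, then*
$$\limsup_{k\to\infty}|f-w_k|_k\le C\beta L\delta .$$

*Proof.* We suppress the argument $\delta$. By Theorem 2, the numbers $H_i$ are bounded logarithms of integers. So there is $i_*$ such that $H_i\le H$ for all $i\ge i_*$. For each $i$, we also have $h_{i,k}=0$ for all but finitely many $k$. Set $w_k=0$ for the finitely many $k$ with $k<i_*$ or $h_{i_*,k}>0$.

*The windows.* For every other $k$, define
$$i_j=\max\{i\in[i_*,k]:\ h_{i,k}<2^j\},\qquad j=0,\dots,p.$$
By Theorem 2, we may choose $p\le CL$ so that $i_p=k$. Note that $h_{i_0,k}=0$, and that $i_0\to\infty$ as $k\to\infty$.

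For each $j$, choose times in $[i_j\tau,k\tau)$ whose images under $x_r$ form a maximal $\eta$-separated subset of $\Gamma_{i_j,k}$. There are at most $C\eta^{-n}$ of them. Let $F_j$ be the extension of the corresponding samples given by Theorem 1, with $F_j=0$ if the window is empty. Let $\Pi_j$ be the map of Lemma 2 for $\mathcal G_{i_j,k}$, and set
$$w_k=\sum_{j=1}^p\Pi_j(F_{j-1}-F_j). \tag{8}$$

*Accuracy.* Let $k$ be large. Theorem 1 bounds $f-F_j$ by $C\beta$ in $C^s$ and by $C\beta\eta$ at the sample points. These points form an $\eta$-net of $\Gamma_{i_j,k}$, so $f-F_j\in C\beta\,\mathcal G_{i_j,k}$. The windows are nested, and hence
$$F_{j-1}-F_j\in C\beta\,\mathcal G_{i_j,k}. \tag{9}$$
Since $F_p=0$,
$$f-w_k=(f-F_0)+\sum_{j=1}^p(I-\Pi_j)(F_{j-1}-F_j).$$
The first term has seminorm at most $C\beta\delta$ because $h_{i_0,k}=0$. Each other term obeys the same bound by (9) and Lemma 2.

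*Number of registers.* The $j$th term of (8) has at most $CL2^j$ coefficients. Each is a known linear form in samples taken in $[i_{j-1}\tau,k\tau)$. Give it a register, add each weighted sample as it arrives, and delete the register after frame $k$.

This register must be carried across time $i\tau$ only if $i_{j-1}<i\le k$. In that case $h_{i,k}\ge2^{j-1}$. So the number of registers carried across time $i\tau$ is zero for $i\le i_*$, and otherwise at most
$$\sum_{k\ge i}\ \sum_{j\ge1:\,2^{j-1}\le h_{i,k}}CL2^j\le CL\sum_{k\ge i}h_{i,k}\le CLH .$$
The schedule does not depend on the samples, so no addresses need to be stored.

*Word length.* Any samples bounded by $\eta$ are consistent with $f=0$ and $\beta=1$. By (9) and Lemma 2, the absolute weights of each linear form therefore sum to at most $C/\eta$. Round each of its $O(\eta^{-n})$ terms to a multiple of $\eta^{n+1}$. Every register is then bounded by $C/\eta$, needs $CL$ bits, and has rounding error at most $C\eta$. Rounding changes $w_k$ by at most $CL\tau\eta\le CL\delta$ in the seminorm $|\cdot|_k$. ∎

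## 5. Nonparametric Adaptive Control and Innovation Entropy

**Theorem 5.** *There are constants $C$ and $K$ such that the following hold for system (1).*

*(i) If $\tau\eta\le\epsilon\le\eta/K$ and $\tau,\eta\le1$, then*
$$\mathrm{Mem}(\epsilon)\ge H(CL^2\epsilon)-CL .$$

*(ii) If (3) and (R) hold, then*
$$\mathrm{Mem}(\epsilon)\le CL^2H\big(\epsilon/(CL)\big).$$

*Proof of (i).* Identify a scalar function $f$ with $(f,0,\dots,0)$. Fix a finite $\epsilon$-net $\mathcal N\subset\mathcal C$ of $\mathcal C$ in the uniform norm on $\{\|x\|\le v\}$. Put $\delta=C_2L^2\epsilon$. Suppose that a successful $b$-bit controller exists and that $H(\delta)>b+C_3L$.

*Step 1: a family of uncertainties.* There are arbitrarily large $i$ for which $\sum_{k=i}^{i'}h_{i,k}(\delta)>b+C_3L$ for some finite $i'$. For each of these frames, take a largest $\delta$-separated subset of $\mathcal G_{i,k}$. For every selection $(g_k)$ from these subsets, form
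$$\frac1{C_1L^2}\sum_{k=i}^{i'}S_kg_k .$$
For large $C_1$, this function belongs to $\mathcal C$ by Theorem 3(a).

Suppose that two selections first differ in frame $k$, where they take values $g_k$ and $g_k'$. The earlier terms cancel. By Theorem 3(b), the difference of the two functions is at most $\eta/2$ on $\Gamma_{i,k}$. By (b) and (c), it lies within $\eta$ of $(g_k-g_k')/(C_1L^2)$ on $\Gamma_k$.

Replace each function by a nearest element of $\mathcal N$, and take $C_2>3C_1$. We obtain more than $2^{b+C_3L}$ distinct elements of $\mathcal N$. For any two of them, $f$ and $f'$, there is $k\ge i$ with
$$|f-f'|\le\eta/2+2\epsilon\ \text{ on }\Gamma_{i,k},\qquad |f-f'|_k>(C_2/C_1-3)\epsilon. \tag{10}$$

*Step 2: one run must fail.* Consider one run of the closed loop for each $f\in\mathcal N$, starting from $e(0)=0$. Suppose that their signals $d,\nu$ have been fixed up to a time $i\tau$ as in Step 1. We claim that they can be continued so that some run has $\|e\|>2\epsilon$ at some time $t\ge i\tau$.

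If continuation by zero achieves this, we are done. Otherwise all the runs so continued stay within $2\epsilon$. Partition the ball of radius $2\epsilon$ into at most $2^{C_3L}$ cells of diameter $c\epsilon^2$, which is possible for large $C_3$. Two members $f,f'$ of the family then have the same memory, and errors in the same cell, at time $i\tau$.

Let $k$ be as in (10), and keep the zero continuation $x$ for $f$. On $[i\tau,k\tau)$, define for $f'$
$$x'(t)=x(t)+e^{A(t-i\tau)}(x'-x)(i\tau),\qquad \nu'=x-x',\qquad d'=f(x)-f'(x').$$
The two runs have identical measurements, and so identical controls and memories. Thus $x'$ solves its closed-loop equation. Since $A$ is Hurwitz, $\|\nu'\|\le\epsilon^2$ when $c$ is small. By (10), $\|d'\|\le\eta/2+C\epsilon\le\eta$. The signals are therefore admissible.

On $I_k$, set $d'=0$ and $\nu'=0$. Suppose that $\|e'\|\le2\epsilon$ throughout this frame. The memories agree at time $k\tau$, so (2) gives $\|u-u'\|\le4G\epsilon/\tau$. Subtract the two copies of (4) and integrate over any interval $J\subset I_k$. Since $f$ and $f'$ are Lipschitz, we obtain $|f-f'|_k\le C\epsilon$. For large $C_2$ this contradicts (10), and the claim follows.

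*Step 3: infinitely many failures.* Fix all signals through the frame in which the failure occurs. Continue them by zero to a later time of the kind in Step 1, and repeat. Since $\mathcal N$ is finite, one run has $\|e\|>2\epsilon$ at arbitrarily large times. This contradicts the success of the controller. ∎

*Proof of (ii).* Put $\delta=\epsilon/(C_4L)$. Once $C_4$ is fixed, a large $K$ ensures $\delta\ge C_0\tau\eta$. Apply Theorem 4 to each component, and use the feedback
$$u=r-w_k-B^\dagger y/\tau\qquad\text{on }I_k. \tag{11}$$
This satisfies (2) and the asserted memory bound.

To produce a sample at $t\in I_k$, choose an interval $[t_1,t_2]\subset I_k$ of length $\epsilon/2$ that contains $t$. Let $a(t)$ be
$$\frac2\epsilon\Big(B^\dagger\big(y(t_2)-y(t_1)\big)-\int_{t_1}^{t_2}(u-r)\,dt'\Big),$$
clipped componentwise to $[-1,1]$. By (4), and since $\epsilon\le\eta$,
$$\|a(t)-f(x_r(t))\|\le C\big(\eta+\sup\nolimits_{I_k}\|e\|\big). \tag{12}$$

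Write $\zeta=B^\dagger e$ and $e_\perp=e-B\zeta$. Since $e_\perp^TPB=0$,
$$\tfrac{d}{dt}\,e_\perp^TPe_\perp=-\|e_\perp\|^2+2e_\perp^TPAB\zeta .$$
Consequently,
$$\sup_{[0,t]}\|e\|\le C\big(\|e(0)\|+\sup_{[0,t]}\|\zeta\|\big),\qquad \limsup\|e\|\le C\limsup\|\zeta\|. \tag{13}$$
From (4), (11) and $\epsilon^2/\tau\le\eta$,
$$\dot\zeta=-\zeta/\tau+\big(f(x_r)-w_k\big)+O(\|e\|+\eta).$$

Apply variation of constants. By the second mean value theorem, the middle term on frame $k$ contributes at most $Ce^{-(t-k\tau)/\tau}|f-w_k|_k$ to $\|\zeta(t)\|$. The last term contributes at most $C\tau(\sup_{[0,t]}\|e\|+\eta)$. The $w_k$ are uniformly bounded and $\tau$ is small, so (13) shows that $e$ is bounded.

Let $\bar e=\limsup\|e\|$. By (12), Theorem 4 applies with $\beta=C(1+\bar e/\eta)$. Taking upper limits in the same estimates gives
$$\bar e\le CL\delta\,(1+\bar e/\eta)+C\tau(\bar e+\eta)\le\Big(\frac C{C_4}+\frac CK\Big)(\epsilon+\bar e).$$
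For large $C_4$ and $K$, the coefficient is at most $1/2$. Hence $\bar e\le\epsilon$. ∎

In the corollaries, (3) is assumed with $K$ sufficiently large. We begin with the role of dimension.

**Corollary 1.** *(a) Assume (R), and let $N$ balls of radius $\eta^{1/s}$ cover the $\omega$-limit set $\mathcal M$ of the reference. Then $\mathrm{Mem}(\epsilon)\le CL^4N$. In particular, $\mathrm{Mem}(\epsilon)\le\epsilon^{-\ell/s-o(1)}$ if $\mathcal M$ has upper box dimension $\ell$.*

*(b) Let $B$ be invertible, $\ell\in\{1,\dots,n\}$, and $\tau=\epsilon^{o(1)}$. For each small $\epsilon$, some reference in $[0,1]^\ell\times\{0\}$ with speed at most one requires at least $\epsilon^{-\ell/s+o(1)}$ bits.*

*Proof.* For (a), the doubled balls eventually contain the reference. Apply Theorems 2 and 5(ii), and recall that $\eta\ge\epsilon$.

For (b), put $\rho=(C_5L^2\epsilon/\tau)^{1/s}$, so that $\rho\le\tau$ for small $\epsilon$. Follow a lawnmower path through the grid of spacing $\rho$, at one edge per frame, sweeping back and forth forever. A bump of radius $\rho/4$ and height $c\rho^s$ at the midpoint of an edge lies in $\mathcal C$ and vanishes on all other edges. Its integral over the frame is at least $c\rho^s\tau$, which exceeds the threshold in Theorem 5(i) when $C_5$ is large. If $i$ begins a sweep, then $h_{i,k}\ge1$ for each of the at least $c\rho^{-\ell}$ frames of that sweep. ∎

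For $\ell=n$, part (b) shows that the curse of dimensionality affects every controller in Definition 1. The next result shows that the limit set alone does not decide when it occurs.

Let $\pi:\mathbb T^\ell\to\mathbb X$ be a smooth embedding, with $\ell\ge2$. Suppose that the reference in (1) is $x_r(t)=\pi(t,t\omega)$, where $1,\omega_1,\dots,\omega_{\ell-1}$ are rationally independent. Its limit set is the whole embedded torus. Define the return time and the recurrence exponent by
$$T(\rho)=\min\{q\in\mathbb Z_{>0}:\ \operatorname{dist}(q\omega,\mathbb Z^{\ell-1})\le\rho\},\qquad \vartheta=\limsup_{\rho\to0}\frac{\log T(\rho)}{\log(1/\rho)}.$$

**Corollary 2.** *If $\tau=\epsilon^{o(1)}$, then*
$$\limsup_{\epsilon\to0}\frac{\log\mathrm{Mem}(\epsilon)}{\log(1/\epsilon)}=\max\Big\{\frac\vartheta s,\ \frac{\vartheta+1}{s+1}\Big\}.$$
*For almost every $\omega$, we have $\vartheta=\ell-1$. For a dense set of such rationally independent $\omega$, we have $\vartheta=1$, and the exponent is $2/(s+1)$.*

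*Proof.* Constants, including $K$, may now depend on $\pi$ and $\omega$. The speed is bounded below and the acceleration is bounded, so (R) holds.

*Upper bound.* Let $\delta=\epsilon/(CL)$ be the threshold in Theorem 5(ii). Suppose that $(k-i)\tau\ge sT(\rho)$, and put $q=T(\rho)$. For $t\in I_k$, the times $t-q,\dots,t-sq$ lie in $[i\tau,k\tau)$. Together with $t$, they give equally spaced points of the torus with step at most $\rho$. For $g\in\mathcal G_{i,k}$, the $s$th difference of $g\circ\pi$ at these points is $O(\rho^s)$. Therefore
$$|g|\le C(\rho^s+\eta)\quad\text{on }\Gamma_k .$$

Apply the classical entropy bounds [16] to the primitives of $g\circ x_r$ that vanish at $k\tau$. If these are $a$-Lipschitz, then $h_{i,k}\le Ca\tau/\delta$, and $h_{i,k}=0$ when $2a\tau\le\delta$. In every case they have $s+1$ bounded derivatives, so $h_{i,k}\le C\delta^{-1/(s+1)}$.

Let $\rho$ run through the dyadic values from $\rho_0\sim\delta^{1/s}$ to $\rho_1\sim\delta^{1/(s+1)}$. Group the frames by their lag $(k-i)\tau$.

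- Lags of at least $sT(\rho_0)$ contribute nothing, since $K$ is large.
- Lags in $[sT(2\rho),sT(\rho))$ contribute at most $C\rho^s/\delta$ per frame.
- Lags below $sT(\rho_1)$ contribute at most $C\rho_1^s/\delta$ per frame.

Thus
$$H(\delta)\le\frac C{\tau\delta}\sum_\rho T(\rho)\rho^s .$$
Insert $T(\rho)\le\rho^{-\vartheta-o(1)}$. The two ends of the range give the two asserted exponents.

*Lower bound.* Now let $\delta=CL^2\epsilon$ be the threshold in Theorem 5(i). Choose $\rho\le\lambda\le\tau$ with $\rho^s\lambda=C_6\delta$. Near $\Gamma_k$, use the coordinates $(t,w)\mapsto\pi(t,t\omega+w)$, together with coordinates normal to the torus. By compactness, these charts have uniform bounds.

If $(k+1-i)\tau\le T(\rho)$, the coordinate tube of radius $\rho$ over $I_k$ misses $\Gamma_{i,k}$. Place in it $\lfloor\tau/\lambda\rfloor$ disjoint bumps of length $\lambda$, width $\rho$ and height $c\rho^s$. Their signed sums lie in $\mathcal G_{i,k}$, and they are $\delta$-separated when $C_6$ is large. Hence
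$$H(\delta)\ge\lfloor T(\rho)/\tau\rfloor\lfloor\tau/\lambda\rfloor\ge T(\rho)/(4\lambda).$$
The choice $\lambda=\tau$ gives $\rho=\epsilon^{1/s+o(1)}$, and the choice $\lambda=\rho$ gives $\rho=\epsilon^{1/(s+1)+o(1)}$.

Take $\rho_j\to0$ realizing the upper limit $\vartheta$, and fix $\gamma>1$. In the two cases, put $\epsilon=\rho_j^{\gamma s}$ and $\epsilon=\rho_j^{\gamma(s+1)}$, respectively. Then $T(\rho)\ge T(\rho_j)$ for large $j$. Letting $\gamma\downarrow1$ gives both exponents.

*Values of $\vartheta$.* Dirichlet's theorem gives $\vartheta\le\ell-1$, and the Borel–Cantelli lemma gives equality almost everywhere. If $q$ is a continued fraction denominator of $\omega_1$, then $T(1/(2q))\ge q$. Thus $\vartheta\ge1$ always.

For equality, we use singular vectors of the kind introduced by Khintchine [17]. Let
$$\omega_j=\sum_{p\ge1,\ p\equiv j\ (\mathrm{mod}\ \ell-1)}2^{-p!}.$$
Every nontrivial integer combination of these numbers is a Liouville number, so rational independence holds. Also $\operatorname{dist}(2^{p!}\omega,\mathbb Z^{\ell-1})\le C2^{p!-(p+1)!}$. The least $p$ for which this bound is at most $\rho$ satisfies $\rho<C2^{-p!(1-1/p)}$. Hence $T(\rho)\le2^{p!}\le\rho^{-1-o(1)}$. Adding a rational vector to $\omega$ preserves both properties, which gives density. ∎

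For $s=1$, the entropy has a purely metric description. Use the bisection tree of Lemma 2 in each frame, but set $\rho_J=1$ when $J$ is a whole frame. Let $Q_i(\delta)$ count the pairs $(k,J)$ with $k\ge i$ and
$$\int_J\min\{\operatorname{dist}(x_r(t),\Gamma_{i,k}),\ \rho_J\}\,dt>\delta .$$

**Corollary 3.** *If $s=1$, (R) holds, and $\delta\ge C_0\tau\eta$, then*
$$Q_i(C\delta)\le CLH_i(\delta),\qquad H_i(C\delta)\le CLQ_i(\delta).$$

*Proof.* Every $g\in\mathcal G_{i,k}$ satisfies $|g|\le\eta+C\min\{\operatorname{dist}(\cdot,\Gamma_{i,k}),1\}$. If $g$ is supported in $\mathcal B_J$, the number $1$ may be replaced by $\rho_J$. Conversely, $c\min\{\operatorname{dist}(\cdot,\Gamma_{i,k}),\rho_J\}$ belongs to $\mathcal G_{i,k}$ after an arbitrarily slight mollification. For a proper subinterval, it may also be cut off to $\mathcal B_J$.

So, up to constant factors in $\delta$, a proper subinterval is counted exactly when it is active, and a whole frame is counted exactly when $h_{i,k}>0$. The first inequality now follows from (7).

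For the second, round the coefficients in Lemma 2 to multiples of $\eta$. This gives $h_{i,k}(C\delta)\le CL(1+\#\{\text{active intervals}\})$. Sum over the frames in which the left side is positive, and enlarge $C$. ∎

## 6. Conclusions and Future Work

For matched $C^s$ uncertainty, under (3) and (R), the memory needed to track a known reference is its innovation entropy, up to logarithmic factors in memory and accuracy. The dimension of the limit set supplies an upper bound. The actual cost depends on how much new information the trajectory meets before it returns near its own track.

Several questions remain. The upper bound applies, after rescaling, to balls in any native space continuously embedded in $C^s$, but the lower bound is proved only for $\mathcal C$. The controller uses the reference in advance, and neither its offline computation nor its transient is optimized. Its bandwidth must grow at least logarithmically in $1/\epsilon$, and the constants depend on $n$. A matching theory for kernel balls, or for commands revealed online, would be a natural next step.

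## References

1. H. Wang, S. Niu, H. Moon, I. Willebeek-LeMair, A. J. Kurdila, A. L'Afflitto, D. Stilwell. Functional uncertainty classes for nonparametric adaptive control: the curse of dimensionality. arXiv:2510.22496, 2025.
2. R. M. Sanner, J.-J. E. Slotine. Gaussian networks for direct adaptive control. *IEEE Trans. Neural Networks* 3, 1992.
3. N. M. Boffi, S. Tu, J.-J. E. Slotine. Nonparametric adaptive control and prediction: theory and randomized algorithms. *J. Mach. Learn. Res.* 23, 2022.
4. G. Chowdhary, H. A. Kingravi, J. P. How, P. A. Vela. Bayesian nonparametric adaptive control using Gaussian processes. *IEEE Trans. Neural Netw. Learn. Syst.* 26, 2015.
5. R. Takhanov. On the intrinsic dimensions of data in kernel learning. arXiv:2601.16139, 2026.
6. G. Zames. On the metric complexity of causal linear systems: ε-entropy and ε-dimension for continuous time. *IEEE Trans. Automat. Control* 24, 1979.
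7. L.-L. Xie, L. Guo. How much uncertainty can be dealt with by feedback? *IEEE Trans. Automat. Control* 45, 2000.
8. M. Raginsky. Divergence-based characterization of fundamental limitations of adaptive dynamical systems. arXiv:1010.2286, 2010.
9. G. N. Nair, R. J. Evans, I. M. Y. Mareels, W. Moran. Topological feedback entropy and nonlinear stabilization. *IEEE Trans. Automat. Control* 49, 2004.
10. W. Bialek, I. Nemenman, N. Tishby. Predictability, complexity, and learning. *Neural Comput.* 13, 2001.
11. C. Fefferman. Interpolation and extrapolation of smooth functions by linear operators. *Rev. Mat. Iberoamericana* 21, 313–348, 2005.
12. C. Fefferman. A sharp form of Whitney's extension theorem. *Ann. of Math.* 161, 2005.
13. B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74, 2008.
14. D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *Advances in Neural Information Processing Systems* 26, 2013.
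15. N. Sadegh, R. Horowitz. Stability and robustness analysis of a class of adaptive controllers for robotic manipulators. *Int. J. Robot. Res.* 9, 1990.
16. A. N. Kolmogorov, V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.
17. A. Khintchine. Über eine Klasse linearer diophantischer Approximationen. *Rend. Circ. Mat. Palermo* 50, 1926.
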